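# The Three Optimal Rates of First-Order Methods for Strongly Convex Functions With Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

***Abstract*—We find the leading constant, for large κ = L/m, in the oracle complexity of minimizing an m-strongly convex function with L-Lipschitz gradient and M-Lipschitz Hessian. Methods are deterministic, use function values and gradients, and know the problem constants. The dimension is unrestricted. Dividing the distance r to the minimizer by e costs $\sqrt\kappa$ oracle calls when $Mr/m>\kappa^{7/4}$, $\sqrt{\kappa/2}$ calls when $1<Mr/m<\kappa^{7/4}$, and $\sqrt\kappa/2$ calls when $Mr/m<1$. For each η > 0, the sum of these costs is the minimax complexity up to a factor 1 ± η and an additive term $O_\eta(\sqrt\kappa\ln\ln\kappa)$. Thus the triple momentum rate is optimal to leading order only in the first range. In the second it can be improved by the factor $\sqrt2$ and no more.**

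***Index Terms*—Optimization algorithms, oracle complexity, lower bounds.**

## I. Introduction

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\; f(x)\tag{1}$$

where the Hessian of $f$ has eigenvalues in $[m,L]$, with $m>0$, and is $M$-Lipschitz. Let $x_\star$ be the minimizer and $\kappa=L/m$. We ask how many evaluations of $f$ and $\nabla f$ are needed to reduce the distance to $x_\star$ from $R$ to $\epsilon$.

The triple momentum (TM) method of Van Scoy, Freeman, and Lynch [1] converges with rate $1-1/\sqrt\kappa$. The classical lower bound, which comes from quadratics, is about $1-2/\sqrt\kappa$ [2]. When nothing is assumed about the Hessian, Drori and Taylor [3] closed this gap in favor of the TM rate, and their method in [4] is exactly optimal. Their worst-case functions have discontinuous Hessians.

The test functions in [1], however, are smoothed losses with a quadratic regularizer, and their Hessians are Lipschitz. On such functions the heavy-ball method attains the quadratic rate close to $x_\star$ [5], although no constant tuning of it accelerates globally on all smooth strongly convex functions [6]. Van Scoy and Lessard [7] gave a globally convergent method whose asymptotic rate on each $C^2$ function is about $1-\sqrt{2/\kappa}$. The rates in [5] and [7] come from linearizing at $x_\star$, so they do not describe the approach to the region where $f$ is nearly quadratic. To our knowledge, the factor of two left in [1] has remained open for that part of the run.

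We close this gap. Between the TM regime and the quadratic regime there is a third one, in which the optimal rate is $1-\sqrt{2/\kappa}$ to leading order. It covers the distances from $m/M$ to $\kappa^{7/4}m/M$. These reach far beyond the distance $L/M$ over which the Hessian can change completely. Arjevani, Shamir, and Shiff [8] found the same outer radius in a different question: beyond it, second-order methods gain at most logarithmic factors over first-order methods.

Our method applies the leapfrog integrator [9] to the continuous-time limit of the TM method. Its analysis uses the limiting form of the TM Lyapunov function (see [10, Sec. 4.6.2]) and a rigidity lemma for convex functions. Our lower bounds build on the chains of [2] and [3]. Long quadratic chains joined by nonlinear links were used for nonconvex lower bounds in [11]. Our links preserve convexity and remove the tension in each chain once it has been traversed.

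Section II states the results. Section III proves the upper bounds, Section IV constructs the worst-case functions, and Section V concludes. The Appendix proves a smoothing lemma and explains the design of the method.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm. For a sequence $\xi_0,\dots,\xi_d$, we write $\bar\xi=\frac1{2d}\sum_{j=0}^{d-1}(\xi_j+\xi_{j+1})$.

## II. Main Result

*Definition 1 (Function Class):* $\mathcal S_{m,L,M}$ is the set of $C^2$ functions $f:\mathbb R^n\to\mathbb R$, for any $n$, such that $mI\preceq\nabla^2f(x)\preceq LI$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y$.

*Definition 2 (Complexity):* An oracle call at $x$ returns $f(x)$ and $\nabla f(x)$. Let $N_\star(R,\epsilon)$ be the least $N$ with the following property. In every dimension, some deterministic method that knows $m,L,M,R,\epsilon$ returns a point within $\epsilon$ of $x_\star$ after at most $N$ calls, for every $f\in\mathcal S_{m,L,M}$ with $\|x_\star\|\le R$.

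Define

$$\mathcal I(R,\epsilon)=\int_\epsilon^R w\Big(\frac{Mr}m\Big)\frac{dr}r,\qquad
w(s)=\begin{cases}w_1=1,& s>\kappa^{7/4}\\ w_2=1/\sqrt2,&1<s\le\kappa^{7/4}\\ w_3=1/2,&s\le1.\end{cases}\tag{2}$$

*Theorem 1 (Three Rates):* For every $\eta\in(0,1)$ there is a constant $C$ such that, for all $\kappa\ge C$, $M>0$, and $0<\epsilon<R$,

$$(1-\eta)\,\mathcal I(R,\epsilon)-C\ln\ln\kappa\;\le\;\frac{N_\star(R,\epsilon)}{\sqrt\kappa}\;\le\;(1+\eta)\,\mathcal I(R,\epsilon)+C.\tag{3}$$

If $MR/m\le\kappa^{7/4}$, the term $C\ln\ln\kappa$ can be replaced by $C$.

In particular, $N_\star\sim\sqrt\kappa\,\mathcal I$ whenever $\kappa\to\infty$ and $\ln(R/\epsilon)/\ln\ln\kappa\to\infty$. Known methods attain the first and last rates. The method for the middle range begins with a known warm start.

*Lemma 1 (Warm Start, [12], [13]):* Let $f\in\mathcal S_{m,L,M}$ and $\|x_0-x_\star\|\le R$. With $2\lceil\sqrt\kappa\rceil$ calls one can find $x$ with $\|\nabla f(x)\|\le3mR$. Each query, and the output, lies in $x_0$ plus the span of the earlier gradients.

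*Proof:* After $k$ steps, the fast gradient method has objective gap $\Delta\le2LR^2/(k+1)^2$ [14, Th. 4.4]. Then $k$ steps of OGM-G give $\|\nabla f(x)\|^2\le4L\Delta/(k+1)^2$ [12, Th. 6.1]. Both methods have the span property. Take $k=\lceil\sqrt\kappa\rceil$. ∎

*Definition 3 (Leapfrog Momentum Method):* Divide $f$ by $L$, so that $L=1$ and $m=1/\kappa$. Given $\eta\in(0,1/4)$ and positive integers $d,S$, set

$$\mu=(1-\eta)m,\quad \tau=d\sqrt{2\mu},\quad G=30d/\eta,\quad J=\lceil\log_2(48d^2G^2)\rceil .$$

Initialize $x=z$ at the output of Lemma 1, and set $W=9mR^2$.

The method runs in *epochs*. An epoch replaces $f$ by $f(\sigma\,\cdot)/\sigma^2$ and $(x,z)$ by $(x,z)/\sigma$, where $\sigma^2=\sqrt\mu\,W$. It repeats the step below until its number of calls $s$ is at least $S$. It then undoes the scaling and multiplies $W$ by $1-(1-3\eta)2\sqrt{2\mu}\,s$.

A *step* sets $v=2\tau(z-x)$, obtains $g_0=\nabla f(x)$ and $g_1=\nabla f(x+v)$, and executes the first applicable case.

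(a) If $\|g_0\|>G$, set $x^+=x-g_0/\|g_0\|$ and $z^+=z$.

(b) If $f(x+v)<f(x)-G$, set $x^+=x+v$ and $z^+=z$.

(c) If $\langle g_1,v\rangle>G\|g_1\|$, set $x^+=x$ and $z^+=z-\frac G{4\tau}g_1/\|g_1\|$.

(d) Otherwise, with $u_j=\nabla f(x+\frac jdv+\xi_j)$, compute

$$\xi_0=0,\qquad \xi_1=-2u_0,\qquad \xi_{j+1}=2\xi_j-\xi_{j-1}-4u_j\quad(1\le j<d).\tag{4}$$

Let $\varphi(t)=f(x+tv+\bar\xi)$. Bisect $[0,1]$ a total of $J$ times, each time keeping a half on which $\varphi(t)-\varphi(1-t)$ has the larger increment. If $[t_0,t_1]$ is the final interval, put $t_2=1-t_0$ and

$$g=\tfrac12\sum_{i=1,2}\nabla f(x+t_iv+\bar\xi),\qquad x^+=x+v+\xi_d-u_d,\qquad z^+=z-\frac v2-\frac\tau\mu g.\tag{5}$$

A step costs two calls in cases (a)–(c), and at most $d'=d+2J+4$ calls in case (d).

*Theorem 2 (Leapfrog Momentum Method):* For every $\eta\in(0,1/4)$ there are $d,S,C$ with the following property. If $f\in\mathcal S_{m,L,M}$, $\|x_0-x_\star\|\le R$, $\kappa\ge C$, and $MR/m\le\kappa^{7/4}/C$, then at the end of every epoch

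$$\|z-x_\star\|\le4R\exp\big(-(1-4\eta)\sqrt{2/\kappa}\;k\big),\tag{6}$$

where $k$ is the number of calls made after the warm start.

*Corollary 1:* Fix $\eta\in(0,1/4)$ and a convex loss $\phi\ge0$ with Lipschitz gradient and Lipschitz Hessian. Let $f=\phi+\frac m2\|\cdot\|^2$ and $x_0=0$. For all sufficiently small $m$, (6) holds for any $R$ with $\|x_\star\|\le R\le\sqrt{2\phi(0)/m}$.

*Proof:* Such an $R$ exists because $\frac m2\|x_\star\|^2\le f(0)$. With the Lipschitz bounds for $\phi$ fixed and positive, $MR/m=O(\kappa^{3/2})=o(\kappa^{7/4})$. ∎

The corollary covers logistic regression and the family of test functions in [1]. For a fixed loss of this kind and small enough $m$, the TM regime is empty.

*Remark 1:* The constants in our proofs are large. The method shows that the middle rate is attainable, and we make no claim about its speed at moderate $\kappa$.

## III. Analysis

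Our main tool is the following lemma. If a convex function varies by a bounded amount along a long segment, then its gradient is nearly affine around the middle of the segment. The estimate does not involve $\|v\|$, which may be much larger than $1/M$.

*Lemma 2 (Rigidity):* Let $f$ be convex with $M$-Lipschitz Hessian, and let $B,E,T\ge1$. Suppose that

$$\|\nabla f(x+tv)\|^2\le B,\qquad|f(x+tv)-f(x)|\le B\qquad(0\le t\le1),\tag{7}$$

and that there are $t_-\le-T$ and $t_+\ge T+1$ with

$$f(x+t_\pm v+\xi)\le f(x)+E+2\|\xi\|^2\quad\text{for all }\xi.\tag{8}$$

If $M\le T^{-3/2}(E+2B)^{-1/2}$, then for all $t\in[0,1]$ and all $\xi$,

$$\big\|\nabla f(x+tv+\xi)-(1-t)\nabla f(x)-t\nabla f(x+v)-\nabla^2f(x)\xi\big\|\le\frac{2B+12+11\|\xi\|+\|\xi\|^2}{\sqrt T}.\tag{9}$$

*Proof:* Put $E'=E+2B$. For fixed $\xi$, the convex function $t\mapsto f(x+tv+\xi)-f(x)$ is at least $-B-\sqrt B\|\xi\|\ge-2B-\|\xi\|^2$ on $[0,1]$. Comparing with its values at $t_\pm$ shows that its slope on $[0,1]$ has absolute value at most $(E'+3\|\xi\|^2)/T$.

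Now fix $t\in[0,1]$. The function $\Delta(\xi)=f(x+tv+\xi)-f(x+\xi)$ satisfies $|\Delta(\xi)|\le(E'+3\|\xi\|^2)/T$ and has a $2M$-Lipschitz Hessian. For a unit vector $e$ and $r>0$, Taylor's theorem gives

$$r^2|\langle e,\nabla^2\Delta(0)e\rangle|\le|\Delta(re)+\Delta(-re)-2\Delta(0)|+Mr^3\le\frac{4E'+6r^2}T+Mr^3.$$

Taking $r=\sqrt{E'}$ yields

$$\|\nabla^2f(x+tv)-\nabla^2f(x)\|\le11/T.\tag{10}$$

Next let $\Gamma(\xi)=(1-t)f(x+\xi)+tf(x+v+\xi)-f(x+tv+\xi)$. Convexity gives $\Gamma\ge0$. Also $\Gamma(0)\le2B$, $\|\nabla^2\Gamma(0)\|\le22/T$, and $\nabla^2\Gamma$ is $2M$-Lipschitz. Moving a distance $r$ against $\nabla\Gamma(0)$ gives

$$0\le2B-r\|\nabla\Gamma(0)\|+11r^2/T+Mr^3/3.$$

With $r=\sqrt T$ we obtain $\|\nabla\Gamma(0)\|\le(2B+12)/\sqrt T$. Combining this with (10) and the Taylor expansion of $\nabla f$ at $x+tv$ proves (9). ∎

For the affine model in (9), the recursion (4) obeys an exact energy identity. It is a version of the classical modified energy of the leapfrog scheme [9].

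*Lemma 3 (Energy):* Let $0\preceq H\preceq I$, and run (4) with $u_j=g_0+\frac jd(g_1-g_0)+H\xi_j$. Then $\|u_j\|\le\|g_0\|+\|g_1-g_0\|$ for $0\le j\le d$, and

$$\langle g_1,\xi_d\rangle+\tfrac12\langle\xi_d,H\xi_d\rangle-\langle g_1-g_0,\bar\xi\rangle-\tfrac12\|u_d\|^2+2d^2\|\bar u\|^2=-\tfrac12\|g_0\|^2.\tag{11}$$

*Proof:* We have $u_{j+1}=2(I-2H)u_j-u_{j-1}$. In terms of Chebyshev polynomials,

$$u_j=\mathsf T_j(I-2H)g_0+\mathsf U_{j-1}(I-2H)(g_1-g_0)/d .$$

The norm bound follows from $|\mathsf T_j|\le1$ and $|\mathsf U_{j-1}|\le j$ on $[-1,1]$.

Let $p_j=\sum_{i<j}(u_i+u_{i+1})$, so that $p_d=2d\bar u$. By (4), $\xi_{j+1}-\xi_j=u_{j+1}-u_j-p_j-p_{j+1}$. Hence

$$\tfrac12\sum_{j<d}\langle u_j+u_{j+1},\xi_{j+1}-\xi_j\rangle=\tfrac12\|u_d\|^2-\tfrac12\|g_0\|^2-\tfrac12\|p_d\|^2.$$

Substituting the definition of $u_j$ and summing by parts shows that the left side equals the first three terms of (11). ∎

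*Proof of Theorem 2:* Translate so that $x_\star=0$ and $f(x_\star)=0$. Define

$$V=f(x)-\frac\mu2\|x\|^2+\mu\|z\|^2\;\ge\;\frac{\eta m}2\|x\|^2+\mu\|z\|^2.\tag{12}$$

After the warm start, $\|x\|\le3R$ and $f(x)\le\frac92mR^2$, so $V\le W$. We show that each epoch preserves $V\le W$. Then (6) follows from (12) and $(1-3\eta)\sqrt{1-\eta}\ge1-4\eta$.

In the scaled variables, an epoch starts with $V\le\mu^{-1/2}$. We must show that it ends with

$$V\le\mu^{-1/2}-(1-3\eta)2\sqrt2\,s.\tag{13}$$

The scaled Hessian has Lipschitz constant $M\sigma\le3(MR/m)\kappa^{-7/4}\le3/C$. We choose the constants in the order $d,T,S,C$, where $T$ is an integer for use in Lemma 2. The symbol $C_d$ denotes bounds that depend only on $\eta$ and $d$. The symbols $O(1)$ and $o(1)$ refer to $C\to\infty$ with $\eta,d,T,S$ fixed, uniformly in $f$ and $n$.

In parts 1–3 we assume $V\le2\mu^{-1/2}$. By (12), this gives

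$$\|x\|,\|z\|\le2\eta^{-1/2}\mu^{-3/4},\qquad\|v\|\le12d\,\eta^{-1/2}\mu^{-1/4}.\tag{14}$$

*1) Cases (a)–(c) decrease $V$ by at least 6.* In (a) and (b), $f(x^+)-f(x)\le-G+\frac12$, and (14) gives

$$V^+-V\le f(x^+)-f(x)+24d/\eta\le-6.\tag{15}$$

In (c), convexity gives $\langle g_1,x+v\rangle\ge0$. Since $z-(x+v)=(\frac1{2\tau}-1)v$, we get $\langle g_1,z\rangle\ge\frac G{4\tau}\|g_1\|$ once $\tau\le1/4$. Therefore $V^+-V\le-\mu G^2/(16\tau^2)=-G^2/(32d^2)\le-6$.

*2) The change of $V$ in case (d).* Let $D(t)=f(x+tv)-f(x+v)+(1-t)\langle g_1,v\rangle$. This function is nonincreasing on $[0,1]$, and smoothness gives $D(t)\ge\frac12\|\nabla f(x+tv)-g_1\|^2$. The three tests have failed, so $\|g_0\|\le G$ and

$$\tfrac12\|g_1-g_0\|^2\le D(0)\le G+G\|g_1\|.$$

It follows that $\|g_1-g_0\|\le4G$, $D(0)\le6G^2$, and $-G\le\langle g_1,v\rangle\le5G^2$. Thus (7) holds with $B=C_d$. Induction in (4) then bounds all $\|\xi_j\|$ and $\|u_j\|$ by $C_d$. The same follows for $\|g\|$ and $|f(x^+)-f(x)|$.

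Expanding (5), and using (14) and $2\tau z=v+2\tau x$, gives

$$\begin{aligned}
-\tfrac\mu2\|x^+\|^2&=-\tfrac\mu2\|x\|^2-\mu\langle x,v\rangle+o(1),\\
\mu\|z^+\|^2&=\mu\|z\|^2-\mu\langle z,v\rangle-\langle g,v\rangle-2\tau\langle g,x\rangle+2d^2\|g\|^2+o(1).
\end{aligned}$$

At each point $y=x+t_iv+\bar\xi$, strong convexity gives $\langle\nabla f(y),y\rangle\ge f(y)+\frac\mu2\|y\|^2$. Here $\|y-x\|=O(\mu^{-1/4})$, while $\nabla f(y)$ and $f(y)-f(x)$ are $O(1)$. Therefore

$$2\tau\langle g,x\rangle\ge2\tau\big(f(x)+\tfrac\mu2\|x\|^2\big)-o(1).$$

Since $\langle x+z,v\rangle=2\tau(\|z\|^2-\|x\|^2)$, these relations add up to

$$V^+-V\le-2\tau V+\mathcal E+o(1),\qquad \mathcal E:=f(x^+)-f(x)-\langle g,v\rangle+2d^2\|g\|^2.\tag{16}$$

The mean slope of $\varphi(t)-\varphi(1-t)$ on $[t_0,t_1]$ is at least its mean slope $2(\varphi(1)-\varphi(0))$ on $[0,1]$. By convexity of $\varphi$, it is also at most $\varphi'(t_1)+\varphi'(t_2)=2\langle g,v\rangle$. Together with the descent inequality for the final gradient step in (5), this gives

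$$\mathcal E\le f(x+v+\xi_d)-f(x+v+\bar\xi)+f(x+\bar\xi)-f(x)-\tfrac12\|u_d\|^2+2d^2\|g\|^2.\tag{17}$$

In particular, $\mathcal E\le C_d$.

*3) If (9) holds in case (d), then $\mathcal E\le2$.* Let $\xi_j',u_j'$ be the sequences of Lemma 3 for $H=\nabla^2f(x)$. By (9) and induction, they differ from $\xi_j,u_j$ by at most $C_d/\sqrt T$. Since $t_1+t_2=1+2^{-J}$, the vector $g$ is within $C_d/\sqrt T$ of $\bar u'+2^{-J-1}(g_1-g_0)$. Lemma 3 gives $\|\bar u'\|\le5G$, so

$$2d^2\|g\|^2\le2d^2\|\bar u'\|^2+48d^2G^22^{-J}+C_d/\sqrt T .$$

Evaluate the two differences of function values in (17) by integrating (9) at $t=1$ and $t=0$. The right side of (17) is then at most the left side of (11), for the primed sequences, plus $1+C_d/\sqrt T$. By (11), a sufficiently large $T$ gives $\mathcal E\le2$.

*4) Summing over an epoch.* Choose $d$ so large that

$$(1-\eta)2\sqrt2\,d-3\ge(1-2\eta)2\sqrt2\,d'.\tag{18}$$

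This is possible because $d'=d+O(\ln d)$ for fixed $\eta$.

An epoch has at most $S$ steps, and by parts 1 and 2 each raises $V$ by at most $C_d$. For large $C$, induction therefore gives $V\le2\mu^{-1/2}$ throughout. The same bound proves (13) if $V<(1-\eta)\mu^{-1/2}$ at some time, or if some step lowers $V$ by more than $SC_d+3(S+d')$. Assume that neither happens.

Then every step changes $f(x)$ by $O(1)$, by (15) and part 2. Every step also changes $v$ by $O(1)$: the change is $o(1)$ in (a) and (b), has norm $G/2$ in (c), and equals $-4d^2g+o(1)$ in (d). The point $x$ moves by $O(1)$ in (a) and (c), and by $v+O(1)$ in (b) and (d).

Call a step of type (d) *interior* if the epoch has at least $T$ steps of type (d) before it and at least $T+1$ after it. Let $x,v$ belong to an interior step. Let $x_-$ and $x_+$ be the starting points of the first and last steps of type (d). The preceding paragraph gives

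$$x_\pm=x+t_\pm v+O(1),\qquad f(x_\pm)=f(x)+O(1),$$

with $t_-\le-T$ and $t_+\ge T+1$. Moreover, $\|\nabla f(x_\pm)\|\le G$. The quadratic upper bound on $f$ at $x_\pm$ now gives (8) with $E=O(1)$. For large $C$, Lemma 2 applies.

By part 3, (16), and (18), each interior step lowers $V$ by at least $(1-2\eta)2\sqrt2$ per call. So do the steps of types (a)–(c). At most $2T+1$ other steps occur. The total change of $V$ is therefore at most

$$-(1-2\eta)2\sqrt2\,s+(2T+1)C_d.$$

A sufficiently large $S$ gives (13). ∎

*Proof of the upper bound in Theorem 1:* We run three methods in turn, skipping any that is not needed. We stop when the guaranteed distance is at most $\epsilon$.

First, start the TM method at rest from the output $y$ of Lemma 1. By [1, Th. 1], its iterates satisfy $\|x_k-x_\star\|\le c(1-1/\sqrt\kappa)^k$. For a start at rest, $x_1=y-\nabla f(y)/\sqrt{mL}$, and the constant in [1, Eq. (6)] simplifies to

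$$c^2=\langle\nabla f(y),y-x_\star\rangle/m\le9R^2.$$

Continue until the distance is at most $\kappa^{7/4}m/(CM)$, with $C$ from Theorem 2.

Second, use Theorem 2 until the distance is at most $e^{-2t}m/M$, where $t\ge1$ is a large constant.

Third, suppose $\|x-x_\star\|\le r\le e^{-2t}m/M$. Put $k=\lceil t\sqrt\kappa\rceil$ and $H=\nabla^2f(x)$. Chebyshev approximation gives a polynomial $p$ of degree $k-1$ with $|1-\lambda p(\lambda)|\le2e^{-2t}$ on $[m,L]$. Since $\|p(H)\|\le2/m$,

$$\|x-p(H)\nabla f(x)-x_\star\|\le2e^{-2t}r+Mr^2/m\le3e^{-2t}r.$$

A product $Hu$ can be replaced by $(\nabla f(x+hu)-\nabla f(x))/h$, with error at most $Mh\|u\|^2/2$. For small enough $h$, a round of $k$ calls thus replaces $r$ by $4e^{-2t}r$.

The three costs per unit of $\ln r$ can be made arbitrarily close to $w_1\sqrt\kappa$, $w_2\sqrt\kappa$, and $w_3\sqrt\kappa$ in ratio. Warm starts, rounding, and the constant factors in the thresholds add $O_\eta(\sqrt\kappa)$ calls. ∎

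## IV. Worst-Case Functions

Auxiliary symbols in this section are independent of those in Section III.

*Definition 4 (Chain):* A function $f\in\mathcal S_{m,L,M}$ is an $(N,r)$-*chain* if there are subspaces $\{0\}=U_0\subseteq\dots\subseteq U_N$ with $\nabla f(U_k)\subseteq U_{k+1}$ for $k<N$ and $\operatorname{dist}(x_\star,U_N)\ge r$.

The next lemma is the standard resisting-oracle argument [15].

*Lemma 4:* If $\mathcal S_{m,L,M}$ contains an $(N,r)$-chain with $\|x_\star\|\le R$ and $r>\epsilon$, then $N_\star(R,\epsilon)>N$.

*Proof:* For a linear isometry $P:\mathbb R^n\to\mathbb R^{n+N+1}$, the function $f(P^Ty)+\frac m2\|y-PP^Ty\|^2$ is in $\mathcal S_{m,L,M}$ and has minimizer $Px_\star$. Let $y_0,\dots,y_{N-1}$ be a method's queries and $y_N$ its output, and put $U_{N+1}=\mathbb R^n$.

After seeing $y_k$, define $P$ on $U_{k+1}\cap U_k^\perp$ with range orthogonal to $PU_k$ and to $y_0,\dots,y_k$. Then $P^Ty_k\in U_k$, and each oracle answer depends only on the part of $P$ already chosen. Finally, $\|y_N-Px_\star\|\ge\|P^Ty_N-x_\star\|\ge r$. ∎

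We need a smooth maximum that ignores entries well below the largest one. The proof is in the Appendix.

*Lemma 5:* For $K\ge2$ and a margin $\varsigma>0$, there is a convex $C^3$ function $\operatorname{smax}:\mathbb R^K\to\mathbb R$ whose partial derivatives, called *weights*, are nonnegative and sum to one. The $i$th weight vanishes if $z_i\le z_j-\varsigma$ for some $j$. For $l=2,3$, its $l$th derivative in any direction $h$ is $O\big((\ln K/\varsigma)^{l-1}\|h\|_\infty^l\big)$, with an absolute constant.

*Lemma 6 (Three Chains):* Let $(\Lambda_1,\Lambda_2,\Lambda_3)=(\kappa^{7/4}\ln^2\kappa,\,1,\,0)$. For every $\eta\in(0,1)$ there is $T_0$ such that, for each $T\ge T_0$, there is $C\ge1$ with the following property. For $\kappa\ge C$ and $i=1,2,3$, the class $\mathcal S_{1,\kappa,C\Lambda_i}$ contains an $(N,e^{-T})$-chain with

$$\|\nabla f(0)\|\le1,\qquad N\ge(1-\eta)w_iT\sqrt\kappa.$$

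For $i=3$, the constant $C$ does not depend on $T$.

*Proof:* Fix $\theta\in(0,1/4]$ and $t\ge1$. For large $\kappa$ we construct $(N,r)$-chains in $\mathcal S_{1,\kappa,M}$ with

$$N\ge w_it\sqrt\kappa,\qquad r\ge c_\theta\,e^{-(1+O(\theta))t}\|x_\star\|,\qquad M\|x_\star\|\le C_{\theta,t}\Lambda_i,\tag{19}$$

where $c_\theta>0$ and the constant in $O(\theta)$ is absolute.

This suffices. The scaling $f\mapsto\sigma^2f(\cdot/\sigma)$ preserves (19), so we may take $\|x_\star\|=1/3$. With $k_0=2\lceil\sqrt\kappa\rceil$, Lemma 1 gives $y\in U_{k_0}$ with $\|\nabla f(y)\|\le1$. Then $f(y+\cdot)$ is an $(N-k_0,r)$-chain for the subspaces $\{0\},U_{k_0+1},\dots,U_N$. Now take $\theta$ small, $t=(1-\eta/2)T$, and $T_0$ large.

*Type 1: a smoothed chain modeled on [3].* Let $\ell=\kappa-1$, $N=\lceil t\sqrt\kappa\rceil$, and $K=2N$. Define $\varrho>0$ by $1-\varrho^2=(2+2\theta)/\sqrt\ell$. For $j\le K$ put $\delta_j=\varrho^j$ and $\gamma_j=\sqrt\ell\,\delta_j$. Here and below, terms containing $\gamma_{K+1}$ are zero. For $y\in\mathbb R^K$ and $1\le i\le K+1$, let

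$$Q_i(y)=(1+\theta)\sum_{j=i}^K\delta_j^2-\gamma_iy_i-\sum_{j<i}\delta_jy_j .$$

Let $\Phi=\operatorname{smax}(Q_1,\dots,Q_{K+1})$ with margin $\theta\delta_K^2$, and set

$$f(x)=\tfrac12\|x\|^2+\min_y\big\{\Phi(y)+\tfrac\ell2\|x-y\|^2\big\}.$$

The minimizing $y$ satisfies $y=x-\nabla\Phi(y)/\ell$, and $\nabla f(x)=x+\nabla\Phi(y)$. We have $0\le-\partial_j\Phi\le\gamma_j$ and

$$Q_j-Q_{j+1}=(1+\theta)\delta_j^2-(\gamma_j-\delta_j)y_j+\gamma_{j+1}y_{j+1}.\tag{20}$$

Let $U_k$ be the span of the first $k$ coordinate vectors. If $x\in U_k$ and $j>k$, then $0\le y_j\le\gamma_j/\ell$, so (20) is at least $\theta\delta_j^2$. Only $Q_1,\dots,Q_{k+1}$ can carry weight, and hence $\nabla f(x)\in U_{k+1}$.

At $y=(1+1/\ell)\delta$, the expression (20) is at most $-\theta\delta_j^2$ for every $j$. There only $Q_{K+1}$ carries weight, so $\nabla\Phi(y)=-\delta$ and $x_\star=\delta$. Consequently $\|x_\star\|\le\kappa^{1/4}$ and $\operatorname{dist}(x_\star,U_N)\ge\varrho^N\|x_\star\|/2$.

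For large $\kappa$ we have $\|\nabla Q_i\|^2\le2\kappa$ and $\delta_K\ge e^{-3t}$. By Lemma 5, $\nabla^2\Phi$ has Lipschitz constant $O_{\theta,t}(\kappa^{3/2}\ln^2\kappa)$. The same constant serves for

$$\nabla^2f(x)=\kappa I-\ell^2\big(\ell I+\nabla^2\Phi(y)\big)^{-1},$$

because $x\mapsto y$ is nonexpansive. This matrix has eigenvalues in $[1,\kappa]$, and (19) follows.

*Type 2: rods joined by switches.* Put $\lambda=\theta^{-2}$, $n=\lfloor\frac\theta2\sqrt{(1-\theta)\kappa}\rfloor$, and $\nu=\lceil\theta n\rceil$. A *rod* is a copy of $\mathbb R^n$ with the symmetric tridiagonal matrix $A$ given by

$$\langle u,Au\rangle=\lambda n^2\sum_{l<n}(u_l-u_{l+1})^2,\qquad 0\preceq A\preceq(1-\theta)\kappa I.$$

Let $\langle a,u\rangle$, $\langle b,u\rangle$, and $\langle c,u\rangle$ be $\sqrt n$ times the mean of the first $\nu$, the last $\nu$, and all entries of $u$, respectively. Then $\|a\|^2=\|b\|^2\le1/\theta$. By Cauchy–Schwarz,

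$$\text{any two of }\langle a,u\rangle,\ \langle b,u\rangle,\ \langle c,u\rangle\text{ differ by at most }\sqrt{\langle u,Au\rangle/\lambda}.\tag{21}$$

Let $h=(I+A)^{-1}b$. Since $Ac=0$ and $\|c\|=1$, we have $\langle c,h\rangle=1\le\|h\|$. Hence $\langle h,Ah\rangle=\langle b,h\rangle-\|h\|^2\le\langle b-c,h\rangle$, and (21) gives $\langle h,Ah\rangle\le1/\lambda$. Applying (21) again,

$$1-\theta^2\le\langle a,h\rangle\le\langle b,h\rangle\le1+\theta^2.\tag{22}$$

The middle inequality is Cauchy–Schwarz for the form $(I+A)^{-1}$, in which $a$ and $b$ have equal norms by reflection symmetry.

Choose a smooth function $\chi$ that vanishes on $(-\infty,0]$, has compactly supported $\chi''$, and satisfies

$$0\le\chi''\le\lambda,\qquad\chi(s)\ge\sqrt{2\lambda}\,s-1-\theta\quad\text{for all }s.\tag{23}$$

To obtain one, integrate $\lambda$ times the indicator of $[0,\sqrt{2/\lambda}]$ twice, and convolve with a mollifier supported in $[0,\theta/\sqrt{2\lambda}]$.

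Now redefine

$$K=1+\Big\lceil\frac{\sqrt2\,t}{\theta(1-3\theta)}\Big\rceil,\quad1-\varrho^2=\frac{2+4\theta}{\sqrt{2\lambda}},\quad\delta_j=\varrho^j,\quad\gamma_j=\sqrt{2\lambda}\,\delta_j\quad(j\le K).$$

For $x=(x_1,\dots,x_K)\in(\mathbb R^n)^K$, write $a_j=\langle a,x_j\rangle$, $b_j=\langle b,x_j\rangle$, and $\chi_j=\delta_j^2\chi((a_j-b_j)/\delta_j)$. With margin $\theta\delta_K^2$, set

$$\begin{aligned}
Q_i(x)&=(1+2\theta)\sum_{j=i}^K\delta_j^2-\gamma_ia_i-\sum_{j<i}(\delta_jb_j+\chi_j),\\
f(x)&=\tfrac12\sum_{j=1}^K\langle x_j,(I+A)x_j\rangle+\operatorname{smax}(Q_1,\dots,Q_{K+1}).
\end{aligned}\tag{24}$$

We first check the function class. The $Q_i$ are concave, but (21) and (23) give $\nabla^2Q_i\succeq-\operatorname{diag}(A,\dots,A)$. Since smax is convex and its weights sum to one, $\nabla^2f\succeq I$. The last term in (24) is a function of the $2K$ numbers $a_j,b_j$. That function does not depend on $\kappa$ and has bounded derivatives of orders two and three. Hence $f\in\mathcal S_{1,\kappa,M}$ for large $\kappa$, with $M=O_{\theta,t}(1)$.

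Next we check the chain property. We have

$$Q_j-Q_{j+1}=(1+2\theta)\delta_j^2-\gamma_ja_j+\gamma_{j+1}a_{j+1}+\delta_jb_j+\chi_j.\tag{25}$$

By (23), this is at least $\theta\delta_j^2$ whenever $b_j=a_{j+1}=0$, whatever the value of $a_j$. Let $U_{i,l}$ consist of the $x$ with $x_j=0$ for $j>i$ and with $x_i$ supported on its first $l$ entries.

If $x\in U_{i,l}$ and $\nu\le l\le n-\nu$, then only $Q_1,\dots,Q_i$ can carry weight. These depend only on $x_1,\dots,x_{i-1}$ and $a_i$. Since $A$ is tridiagonal, $\nabla f(x)\in U_{i,l+1}$. Also $\nabla f(0)\in U_{1,\nu}$. List $\{0\}$ and then the spaces $U_{i,l}$ with $i<K$ and $\nu\le l\le n-\nu$ in lexicographic order. For large $\kappa$, this gives a chain of length

$$N=(K-1)(n-2\nu+1)\ge(K-1)\tfrac\theta2(1-3\theta)\sqrt\kappa\ge t\sqrt{\kappa/2}.$$

Finally, consider the point with $x_j=\delta_jh$ for all $j$. By (22), each $\chi_j$ and its gradient vanish there, and (25) gives

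$$Q_{j+1}-Q_j\ge\delta_j^2\big[(1-\theta^2)(2+4\theta)-(1+\theta^2)-(1+2\theta)\big]\ge\theta\delta_j^2.$$

Only $Q_{K+1}$ carries weight, so the gradient in rod $j$ is $\delta_j(I+A)h-\delta_jb=0$. This point is therefore $x_\star$. It has norm $O_\theta(1)$, and its distance from the last subspace is at least

$$\delta_K\|h\|\ge\sqrt{1-\varrho^2}\,\varrho^{K-1}\|x_\star\|.$$

Since $\ln(1/\varrho)=(1+O(\theta))\theta/\sqrt2$, we obtain (19).

*Type 3: the quadratic chain of [2].* Let $N=\lceil t\sqrt\kappa/2\rceil$, $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and

$$f(x)=\tfrac12\|x\|^2+\frac{\kappa-1}8\Big[(x_1-1)^2+\sum_{j<2N}(x_j-x_{j+1})^2+(1-q)x_{2N}^2\Big].$$

This function is in $\mathcal S_{1,\kappa,0}$ and has minimizer $(q^j)_{j=1}^{2N}$. It is a chain for the coordinate subspaces, with $r=q^N\|x_\star\|/2$. Thus (19) holds once $\kappa$ exceeds a bound that depends only on $\theta$. ∎

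The theorem requires one function that is hard in all three ranges. The next lemma joins chains so that each stays hidden until the previous one is exhausted.

*Lemma 7 (Joining Chains):* There is an absolute constant $C_0\ge1$ with the following property. Let $K\ge2$ and $0<\theta<1/C_0$. For $j=1,\dots,K$, let $f_j\in\mathcal S_{m,L,M}$ be an $(N_j,r_j)$-chain with $N_j\ge1$ and minimizer $x_\star^j$. Suppose $r_1\ge\dots\ge r_K>0$ and $\|\nabla f_{j+1}(0)\|\le\theta mr_j$ for $j<K$. Then there is a $(\sum_jN_j,\,r_K)$-chain with minimizer $(x^1_\star,\dots,x^K_\star)$ in the class with parameters

$$m-C_0\theta m,\qquad L+C_0\theta m,\qquad M+C_0\theta m/r_{K-1}.$$

*Proof:* Let $U^j_k$ be the subspaces of $f_j$, and put $g_j=\nabla f_j(0)\in U^j_1$. Choose a unit vector $e_j\perp U^j_{N_j}$ with $\langle e_j,x_\star^j\rangle\ge r_j$. Fix a smooth $\beta$ with compact support in $(-1,1)^2$ and $\nabla\beta(0,0)=(0,1)$. Define

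$$F(x)=\sum_{j\le K}f_j(x_j)-\sum_{j<K}\theta mr_j^2\,\beta\Big(\frac{\langle e_j,x_j\rangle}{r_j},\frac{\langle g_{j+1},x_{j+1}\rangle}{\theta mr_j^2}\Big).$$

Both arguments of the $j$th coupling term are linear functionals of norm at most $1/r_j$. Its second and third derivatives are thus $O(\theta m)$ and $O(\theta m/r_j)$. Terms with indices of equal parity involve disjoint variables, which gives the stated parameters. All coupling terms vanish near $(x_\star^1,\dots,x_\star^K)$, so this point is the minimizer.

Let $X_{j,k}$ consist of the $x$ with $x_j\in U^j_k$ and $x_i=0$ for $i>j$. On this subspace, every coupling term with index $i\ge j$ is evaluated at $(0,0)$, where its only effect on the gradient is to cancel $\nabla f_{i+1}(0)$. The term with index $j-1$ adds a multiple of $g_j$ to the $j$th component. Thus $\nabla F(X_{j,k})\subseteq X_{j,k+1}$ for $k<N_j$. Since $X_{j,N_j}\subseteq X_{j+1,0}$, the spaces $X_{j,k}$ with $k<N_j$, followed by $X_{K,N_K}$, form the required chain. ∎

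*Proof of the lower bound in Theorem 1:* We may assume $\eta\le1/4$. Put $\theta=\eta/C_0$, $m'=m/(1-\eta)$, $L'=L-\eta m'$, and $\kappa'=L'/m'=(1-\eta)\kappa-\eta$. Choose $T\ge T_0$ with $\ln(1/\theta)\le\eta T$, and take $C$ from Lemma 6.

Apply that lemma at $\kappa'$ and rescale. For any size $R_j$ and type $i$, we get a chain $f_j\in\mathcal S_{m',L',\,m'C\Lambda_i/R_j}$ with $\|\nabla f_j(0)\|\le m'R_j$ and $r_j=e^{-T}R_j$. Start with $R_1=R/2$, set $R_{j+1}=\theta r_j$, and choose the types as follows.

1) Use type 1 while $R_j\ge4Ce^T\max\{\epsilon,\Lambda_1m/M\}$.
2) Then use type 2 while $R_j\ge4Ce^T\max\{\epsilon,m/M\}$.
3) If the next size has $T':=\ln(R_j/(2\epsilon))\ge T_0$, finish with one chain of type 3 with parameter $T'$.

If no chain is selected, then $\ln(R/\epsilon)=O_\eta(1)$ and the bound is trivial. Otherwise, every selected chain has Hessian Lipschitz constant at most $M/2$, and those of types 1 and 2 have $r_j\ge4\max\{\epsilon,m/M\}$. Joining them by Lemma 7, if there are several, gives a chain in $\mathcal S_{m,L,M}$ with $r>\epsilon$ and $\|x_\star\|\le\sum_jR_j\le R$.

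A chain of type $i\le2$ lowers $\ln R_j$ by at most $(1+\eta)T$ and has length at least $(1-\eta)w_iT\sqrt{\kappa'}$. The chain of type 3 has length at least $(1-\eta)w_3T'\sqrt{\kappa'}$. On the scale of $\ln r$, the ranges covered by the three types agree with those in (2) up to $O_\eta(\ln\ln\kappa)$ at the upper threshold and $O_\eta(1)$ elsewhere. Lemma 4 gives

$$N_\star(R,\epsilon)/\sqrt\kappa\ge(1-O(\eta))\,\mathcal I(R,\epsilon)-O_\eta(\ln\ln\kappa).$$

If $MR/m\le\kappa^{7/4}$, the upper threshold plays no role and the last term is $O_\eta(1)$. Replacing $\eta$ by a small multiple of itself completes the proof. ∎

## V. Conclusion

For objectives with Lipschitz Hessian and large $\kappa$, the factor of two between the TM method and the quadratic lower bound splits into two factors of $\sqrt2$. The first becomes available at a distance of about $\kappa^{7/4}m/M$ from the minimizer, and the second at about $m/M$. In unrestricted dimension, no deterministic first-order method does better to leading order. We have not determined the behavior close to the two thresholds, or whether the $\ln\ln\kappa$ term in (3) is needed.

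## Appendix

### A. Proof of Lemma 5

Let $p=4+\ln K$ and

$$\Sigma(z)=\min_t\Big\{t+\sum_iv_i^p\Big\},\qquad v_i=\max\{0,\,1+(z_i-t)/p\}.$$

This function is convex. The minimizing $t$ is the unique solution of $\sum_iv_i^{p-1}=1$, and it is $C^2$ in $z$ by the implicit function theorem. Since $\partial_i\Sigma=v_i^{p-1}$, the function $\Sigma$ is $C^3$ and its weights sum to one. Each $v_i\le1$, so $t\ge\max_jz_j$. Hence $v_i=0$ if $z_i\le\max_jz_j-p$.

With $\hat h=\sum_iv_i^{p-2}h_i/\sum_iv_i^{p-2}$, differentiation gives

$$D^2\Sigma[h,h]=\frac{p-1}p\sum_iv_i^{p-2}(h_i-\hat h)^2,\qquad
D^3\Sigma[h,h,h]=\frac{(p-1)(p-2)}{p^2}\sum_iv_i^{p-3}(h_i-\hat h)^3.$$

By Hölder's inequality, $\sum_iv_i^{p-2}\le K^{1/(p-1)}\le e$ and $\sum_iv_i^{p-3}\le e^2$. Also $|h_i-\hat h|\le2\|h\|_\infty$. The function $\operatorname{smax}(z)=(\varsigma/p)\Sigma(pz/\varsigma)$ therefore has the stated properties. ∎

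### B. Design of the Leapfrog Momentum Method

This discussion is motivation and is not used in the proofs. For large $\kappa$, the TM method approximates the system

$$\dot x=2(z-x),\qquad\dot z=x-z-\nabla f(x)/m,$$

along which (12), with $\mu=m$, satisfies $\dot V\le-2V$. It advances time by $1/\sqrt\kappa$ per gradient. The fastest oscillation of the system has frequency about $\sqrt{2\kappa}$, so the stability limit of the leapfrog scheme allows the longer time step $\sqrt{2/\kappa}$. Recursion (4) runs at this limit.

The longer step can create energy when the Hessian changes quickly. Cases (a)–(c) turn large gradients and large slopes into progress. In their absence, $f$ varies little along the direction of motion, and Lemma 2 shows that the Hessian changes slowly. The restriction of $f$ to the line of motion can still be far from quadratic. The bisection in case (d) handles this restriction with $O(\ln d)$ extra calls.
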